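# Recovery, Bias or Erasure of the Template by the Fréchet Mean at High Resolution: the Case of Translations and of White Noises with a Gaussian Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting behaviour of the Fréchet mean of noisy translated images as the number of pixels grows. The templates are bounded in a Sobolev space of positive order. The noise is independent and identically distributed over the pixels, contains a Gaussian component of arbitrarily small variance, and either is sub-Gaussian or satisfies a convex Poincaré inequality. The limit is governed by the gap between the variance $\sigma^2$ of the noise and its optimal sub-Gaussian variance proxy $\kappa^2$. For a non-constant template, the Fourier coefficients of the Fréchet mean converge to those of the template, up to translation, if and only if $\kappa=\sigma$. When $\sigma<\kappa<\infty$, their limit points maximise a Gaussian likelihood with the wrong variance $\kappa^2$. When $\kappa=\infty$, as for Poisson–Gaussian noise, the Fréchet mean is asymptotically a flat image with a few hot pixels.

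## Introduction

A common way to estimate a template is to register the observations and average them, that is, to compute a Fréchet mean in a quotient space. Allassonnière, Devilliers and Pennec [2] proved that this estimator is biased for translations of a discrete torus, without assuming a Gaussian noise. They computed the bias for two pixels. They left open how it depends on the size and dimension of the image, and whether the Fréchet mean can still be used. We answer these questions in the limit of high resolution, for a wide class of noises.

The torus $\mathbb T=(\mathbb Z/N\mathbb Z)^D$ acts on the Euclidean space $\mathbb R^{\mathbb T}$ by $(\tau y)(j)=y(j+\tau)$, and $\rho([y],[z])=\min_\tau\|\tau y-z\|$ is the quotient distance. We fix $D$, let $N\to\infty$, and write $n=N^D$ and $\ell=\log n$. One observes the orbit of $Y=\theta_N+\epsilon$. The $\epsilon_j$ are independent and centred, with a common law of variance $\sigma^2$ which does not depend on $N$. The variance in the quotient is $J(\mu)=\mathbb E\,\rho([\mu],[Y])^2$. Throughout, $m_N$ is any sequence with $J(m_N)\le\min J+o(1)$, for instance any choice of Fréchet means.

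Put $\hat y(k)=n^{-1/2}\sum_jy(j)e^{-2\pi ik\cdot j/N}$ for $k\in\mathbb Z^D\cap(-N/2,N/2]^D$, and $\hat y(k)=0$ for the other $k\in\mathbb Z^D$. We write $|k|$ for the maximum norm. With $\Lambda(t)=\log\mathbb Ee^{t\epsilon_0}$, the optimal variance proxy of the noise is
$$\kappa^2=\sup_{t\ne0}\frac{2\Lambda(t)}{t^2}\in[\sigma^2,\infty].\tag{1}$$
The noise is sub-Gaussian if $\kappa<\infty$, and *strictly* sub-Gaussian if $\kappa=\sigma$ [6]. We make three assumptions.

- **(T)** There are a real $f\in L^2((\mathbb R/\mathbb Z)^D)$ and $s>0$ such that $\hat\theta_N(k)\to\hat f(k)$ for each $k$, and $\sup_N\sum_k(1+|k|)^{2s}|\hat\theta_N(k)|^2<\infty$.
- **(G)** $\epsilon=\xi+\alpha Z$ for some $\alpha>0$, where the $\xi_j$ are i.i.d. and $Z$ is an independent standard Gaussian vector.
- **(P)** If $\kappa=\infty$, there is $C_P$ such that $\operatorname{Var}\psi(\epsilon_0)\le C_P\,\mathbb E\psi'(\epsilon_0)^2$ for every convex Lipschitz $\psi$.

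Assumption (T) is the usual white noise scaling, in which the total signal-to-noise ratio stays bounded. It allows $f$ to be a step function. The inequality in (P) holds for Poisson and log-concave laws [5], and it is stable under independent sums.

The bias diverges in the distance $\rho$, so we also measure it frequency by frequency:
$$\mathrm{fb}_N=\inf_{x\in\mathbb R^D}\ \sup_{k}\,\big|\hat m_N(k)-e^{2\pi ik\cdot x}\hat f(k)\big|.\tag{2}$$
If $\mathrm{fb}_N\to0$, low-pass filtering the Fréchet mean recovers the template. Each Fourier coefficient of the noise is asymptotically Gaussian, so one might expect only $\sigma$ to matter. Under (T), (G) and (P) we find three regimes instead.

1. If $\kappa=\sigma$, then $\mathrm{fb}_N\to0$, however large $\sigma$ is.
2. If $\sigma<\kappa<\infty$, the limit points of $m_N$ maximise a Gaussian likelihood of variance $\kappa^2$. No non-constant template is recovered, and those with $\|f-\hat f(0)\|^2<\kappa^2-\sigma^2$ are replaced by a constant.
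3. If $\kappa=\infty$, then $m_N$ is within $o(1)$, in norm, of an image which is constant outside $O(\log^2N)$ pixels.

In all three cases $\rho([m_N],[\theta_N])/\sqrt{2D\log N}\to\kappa$.

The failure of the Fréchet mean was observed numerically in [1], where it was compared with maximum likelihood. For a fixed space, its behaviour is known as the noise tends to zero [11,17] or to infinity [8]. For Gaussian noise, [7, Theorem 3.3] bounds the bias by $\sigma\sqrt{8\log n}$, and [13] locates the threshold for recovering a shift when $N$ is large. The closest work is that of Serov, Balanov and Bendory [14]. For a fixed Gaussian mixture, they view hard assignment as a likelihood with fitted variance zero, and they find when an excessive fitted variance makes collapsed means a local optimum. In our limit, hard assignment selects a fitted variance by itself, and this variance is $\kappa^2\ge\sigma^2$. Strict sub-Gaussianity plays a similar role in the large deviations of random matrices [4,9].

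The idea of the proof is that most of the energy of $m_N$ serves to fit the noise. When $\kappa<\infty$, this part adds to the registration scores a Gumbel perturbation of scale $\kappa^2$. A classical identity of choice theory [16] then turns the maximum over translations into a log-likelihood. The difficulty is that this part of $m_N$ is unknown. We never compute it: we compare it with a rearrangement of its own pixels whose translates are almost independent. The comparison is an asymptotic one-sided form of Šidák's inequality [15] for non-Gaussian scores. For an exact one-sided inequality in the Gaussian case with equal thresholds, see [12].

Section 1 computes the size of the bias and builds the rearrangement. Sections 2 and 3 treat $\kappa<\infty$ and $\kappa=\infty$. Section 4 gives the resulting criterion and an example.

## 1 Size of the bias and sparse competitors

We drop the index $N$ from $m$ and $\theta$. Inequalities are meant for $N$ large, and $c,C$ are positive constants independent of $N$ which may change from line to line. The noise always has an exponential moment (see (14) when $\kappa=\infty$). Hence $\max_j|\epsilon_j|\le\ell^2$ outside an event of probability $O(n^{-A})$ for every $A$.

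### 1.1 The Bias in the Quotient Distance

As in [7,8], expanding the square gives $J=\mathbb E\|Y\|^2-2\Psi$, where
$$\Psi(\mu)=H(\mu)-\tfrac12\|\mu\|^2,\qquad H(\mu)=\mathbb E\max_\tau\langle\tau\mu,Y\rangle .$$
The function $H$ is sublinear. If $m=u+w$ with $u\perp w$, then $\Psi(w)-o(1)\le\Psi(m)\le\Psi(u)+\Psi(w)$, so
$$\|u\|^2\le2H(u)+o(1).\tag{3}$$
Let $B=\max_{\|v\|=1}H(v)$.

**Lemma 1.** $B/\sqrt{2\ell}\to\kappa$.

*Proof.* If $\kappa<\infty$, the sub-Gaussian maximal inequality gives $B\le\kappa\sqrt{2\ell}+\|\theta\|$.

Conversely, fix $0<a<\kappa^2$. The Legendre transform satisfies $\Lambda^*(x)<x^2/(2a)$ for some $x\ne0$, since otherwise $\Lambda(t)\le at^2/2$ by duality. Let $\mu$ equal $x$ on $p=\lfloor2a\ell/x^2\rfloor$ consecutive pixels of a line, and $0$ elsewhere. Cramér's theorem gives $\mathbb P(\langle\mu,\epsilon\rangle\ge px^2)\ge n^{-1+c}$. At least $n/(2p)$ translates of $\mu$ have disjoint supports, so one of their scores reaches $px^2$ with probability tending to one. Therefore $H(\mu)\ge(1-o(1))px^2-O(\sqrt\ell)$, and $B\ge(1-o(1))\sqrt{2a\ell}$. □

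We have $\max\Psi=B^2/2$ and $\Psi(m)\le B^2/2-(\|m\|-B)^2/2$. Since $\|\theta\|$ is bounded, it follows that
$$\|m\|=B+o(1),\qquad H(m)\sim B^2,\qquad \rho([m],[\theta])/\sqrt{2\ell}\to\kappa.\tag{4}$$

### 1.2 Spreading a Sparse Image

We call $w$ *sparse* if its norm and the size of its support are at most $\ell^C$. A sparse image satisfies
$$\sup_k|\hat w(k)|\le\ell^Cn^{-1/2},\qquad\max_\tau|\langle\tau w,\theta\rangle|\le\sum_k|\hat w(k)||\hat\theta(k)|=o(1).\tag{5}$$
Indeed, the frequencies $|k|\le\sqrt N$ contribute at most $\ell^Cn^{-1/4}$ to the sum, and the others at most $\ell^CN^{-s/2}$ by (T).

To *spread* a sparse image, we move its non-zero values to pixels $(x_i,0,\dots,0)$ such that $0\le x_i<N/2$ and the differences $x_i-x_j$, $i\ne j$, are all distinct. The greedy construction of a Sidon set does this with $x_i=O(i^3)$. Two distinct translates of the new support share at most one pixel, which corresponds to two different indices $i$. When they share one, we call the two translations *neighbours*. Each translation has at most $\ell^C$ neighbours.

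The next lemma is a form of the Chen–Stein approximation [3].

**Lemma 2.** *Let $w'$ be spread, and let $I_\tau$ be the indicator of $\{\langle\tau w',\epsilon\rangle>t_\tau\}$. Suppose that $p_\tau=\mathbb EI_\tau\le\ell/n$, and that $\mathbb EI_\tau I_{\tau'}\le n^{-1}e^{-c\sqrt\ell}$ for neighbours. If $\|g\|_\infty=O(n^{-1/2})$, then for some $c'>0$,*
$$\mathbb E\big[e^{i\langle g,\epsilon\rangle};\ I_\tau=0\ \ \forall\tau\big]=e^{-\sum p_\tau}\,\mathbb Ee^{i\langle g,\epsilon\rangle}+O(e^{-c'\sqrt\ell}).$$

*Proof.* Let $\mathcal N=\sum I_\tau$ and $\chi(z)=\mathbb E[e^{i\langle g,\epsilon\rangle}z^{\mathcal N}]$ for $z\in[0,1]$. Then
$$\chi'(z)=\sum_\tau\mathbb E[I_\tau e^{i\langle g,\epsilon\rangle}z^{\mathcal N-I_\tau}].$$
In the term $\tau$, delete the neighbours of $\tau$ from $\mathcal N-I_\tau$, and delete the support of $\tau w'$ from $g$. The second change moves $\langle g,\epsilon\rangle$ by at most $n^{-1/4}$ when $\max|\epsilon_j|\le\ell^2$. What remains is independent of $I_\tau$. Factorising and restoring the deleted terms shows that the term $\tau$ equals $p_\tau\chi(z)+O(n^{-1}e^{-c'\sqrt\ell})$. Hence $e^{-z\sum p_\tau}\chi(z)$ has derivative $O(e^{-c'\sqrt\ell})$, and we integrate over $[0,1]$. □

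## 2 Limit of the Fréchet mean for a sub-Gaussian noise

Here $\kappa<\infty$. Let $W$ be a standard white noise on $(\mathbb R/\mathbb Z)^D$. For real $u\in L^2$, define
$$L(u)=\kappa^2\,\mathbb E\log\int\exp\Big(\frac{\langle u(\cdot+x),f+\sigma W\rangle}{\kappa^2}\Big)dx-\frac12\|u\|^2.\tag{6}$$
Up to the factor $\kappa^2$, this is the expected log-likelihood ratio of $u$ against $0$, in a model with uniform translations and Gaussian noise of variance $\kappa^2$.

By rescaling, we assume $\kappa=1$ in the proofs of this section. Then $\alpha\le\sigma\le1$, and
$$\mathbb P(\langle v,\epsilon\rangle>t)\le e^{-t^2/(2\|v\|^2)}\qquad(t\ge0).\tag{7}$$
We call a sequence $w$ *saturated* if $\|w\|^2\sim2\ell$ and $\mathbb E\max_\tau X_\tau\sim2\ell$, where $X_\tau=\langle\tau w,\epsilon\rangle$. By (4), $m-u$ is saturated whenever $\|u\|$ is bounded.

### 2.1 Study of the Tail of a Registration Score

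Let $w$ be saturated, let $F(t)=\mathbb P(X_0>t)$, and define $b$ by $nF(b)=1$.

**Lemma 3.** *We have $b\sim2\ell$, and $nF(b+x)\to e^{-x}$ locally uniformly in $x$. Moreover,*
$$nF(b+x)\le e^{-x/2}\ \text{ and }\ nF(b-x)\le e^{Cx}\quad(x\ge0),\qquad nF(b-x)\ge e^{x/2}\quad(0\le x\le c\ell).$$

*Proof.* Let $M=\max X_\tau$ and $t_0=\|w\|\sqrt{2\ell}$. By (7), $\mathbb E(M-t_0)_+=O(1)$, so saturation gives $\mathbb E(t_0-M)_+=o(\ell)$. By Markov's inequality there is $t_1\sim2\ell$ with $\mathbb P(M>t_1)\ge1/2$, and hence $F(t_1)\ge1/(2n)$. Put
$$h(y)=\frac1\ell\log F(\ell y)+\frac{\ell y^2}{2\|w\|^2},\qquad y_1=t_1/\ell .$$
Then $h\le0$ on $[0,\infty)$ by (7), and $h(y_1)\to0$.

By (G), the function $F(t)\exp(t^2/(2\alpha^2\|w\|^2))$ is a positive mixture of exponentials in $t$, so it is log-convex. Thus $h''\ge-C$. Taylor's formula for $h(y\pm\delta)\le0$ gives
$$|h'(y)|\le|h(y)|/\delta+C\delta\qquad(y\ge1,\ 0<\delta\le1).$$
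In particular $h'(y_1)\to0$. For any sequence $y\to2$ we now have
$$0\ge h(y)\ge h(y_1)+h'(y_1)(y-y_1)-C(y-y_1)^2\to0,$$
so $h'(y)\to0$ as well. This says that $(\log F)'(t)\to-1$ for every sequence $t\sim2\ell$.

By a diagonal argument, there is $c>0$ such that $-2\le(\log F)'\le-1/2$ on $|t-2\ell|\le2c\ell$. As $\log F(t_1)=-\ell+o(\ell)$, we obtain $b\sim2\ell$ and all the claims for $|x|\le c\ell$. For $x\ge c\ell$, we have $nF(b-x)\le n\le e^{x/c}$, and (7) gives $\log(nF(b+x))\le o(\ell)-(1-o(1))x\le-x/2$. □

Write $w=w^\sharp+w^\flat$, where $w^\sharp$ keeps the entries of modulus larger than $\ell^{-2}$. There are at most $3\ell^5$ of them. Let
$$F^\circ(t)=\mathbb P\big(\langle w^\sharp,\epsilon\rangle+\sigma\|w^\flat\|G>t\big),$$
where $G$ is an independent standard Gaussian variable.

**Lemma 4.** *Assume only $\|w\|^2\sim2\ell$. If $g\perp w$ and $\|g\|_\infty=O(n^{-1/2})$, then uniformly in $t$,*
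$$\mathbb E\big[e^{i\langle g,\epsilon\rangle};\langle w,\epsilon\rangle>t\big]=\big(e^{-\sigma^2\|g\|^2/2}+o(1)\big)F^\circ(t)+O(n^{-2}).$$

*Proof.* Setting $g$ to zero on the support of $w^\sharp$ changes the left side by at most $n^{-1/4}F(t)+O(n^{-2})$. The case $g=0$ of the lemma absorbs this error. We may therefore assume that $g$ vanishes on that support and that $\langle g,w\rangle=o(1)$.

Let $U=\alpha\langle w^\sharp,Z\rangle+\langle w^\flat,\epsilon\rangle$, whose variance $\omega$ is of order $\ell$. Then $\langle w,\epsilon\rangle=U+\langle w^\sharp,\xi\rangle$, and the last term is independent of $(U,\langle g,\epsilon\rangle)$. We have $\sum_j(|w^\flat_j|^3+|g_j|^3)=o(1)$. Expanding $\Lambda$ at $0$ thus gives, uniformly for bounded complex $z$,
$$\mathcal M(z):=\mathbb Ee^{zU+i\langle g,\epsilon\rangle}=\exp\big(\omega z^2/2-\sigma^2\|g\|^2/2+o(1)\big).$$
Integrating first over $Z$ gives, for bounded real $\lambda$ and all real $r$,
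$$|\mathcal M(\lambda+ir)|\le e^{-\alpha^2\|rw+g\|^2/2}\,\mathbb Ee^{\lambda U}\le Ce^{\omega\lambda^2/2-c\ell r^2}.$$

By Fourier inversion, the complex measure $\mathbb E[e^{i\langle g,\epsilon\rangle};U\in dy]$ has density
$$\frac1{2\pi}\int e^{-(\lambda+ir)y}\mathcal M(\lambda+ir)\,dr$$
for any real $\lambda$. Take $\lambda=y/\omega$, and use the first estimate for $|r|\le1$ and the second for $|r|>1$. Uniformly on $|y|\le5\ell$, the density equals that of a centred Gaussian of variance $\omega$, multiplied by $e^{-\sigma^2\|g\|^2/2}+o(1)$. Outside this interval both measures have mass $O(n^{-2})$, since $U$ has variance proxy at most $\|w\|^2$. It remains to integrate over $y>t-\langle w^\sharp,\xi\rangle$. □

### 2.2 Comparison with the Spread Image

From the saturated $w$ we build a competitor $w'$. We keep the values of $w^\sharp$, replace $w^\flat$ by $\lceil3\ell^5\rceil$ equal entries with the same total energy, and spread the result. The new entries are at most $\ell^{-2}$. Thus $\|w'\|=\|w\|$, and both images have the same $F^\circ$. With $X'_\tau=\langle\tau w',\epsilon\rangle$, Lemma 4 gives
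$$\mathbb P(X'_\tau>t)=(1+o(1))F(t)+O(n^{-2}).\tag{8}$$

Let $S$ be a set of $d$ frequencies, symmetric modulo $N$. It may depend on $N$, but $d$ is fixed. The space $E_S$ of real images with spectrum in $S$ is invariant under translations. It has an orthonormal basis of sines and cosines bounded by $\sqrt{2/n}$. The coordinates $\zeta\in\mathbb R^d$ of $\epsilon$ along this basis converge in law to a centred Gaussian of covariance $\sigma^2I_d$. For $a\in\mathbb R^{\mathbb T}$, put $\mathcal E(a)=n^{-1}\sum_\tau e^{a_\tau}$.

**Lemma 5.** *Let $\|a\|_\infty=O(1)$, and let $Q\subset\mathbb R^d$ be a fixed box with non-empty interior.*

*(i) If $w\perp E_S$, then $\mathbb P(\max(a_\tau+X_\tau)\le b\mid\zeta\in Q)\ge e^{-\mathcal E(a)}-o(1)$.*

*(ii) For any $S$, $\mathbb P(\max(a_\tau+X'_\tau)\le b\mid\zeta\in Q)=e^{-\mathcal E(a)}+o(1)$.*

*(iii) The sequences $(\max X_\tau-b)_+$ and $\max X'_\tau-b$ are uniformly integrable.*

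*Proof of (i).* Fix $R>1$ and set $\delta=R/\|w\|$. Write $\alpha Z=\sqrt{\alpha^2-\delta^2}\,Z'+\delta Z''$ with independent standard Gaussian vectors. Then
$$X_\tau=X^*_\tau+RG_\tau,\qquad G_\tau=\langle\tau w,Z''\rangle/\|w\|.$$
Let $\mathcal F$ be generated by $\xi$, $Z'$ and the projection of $Z''$ on $E_S$. The variables $X^*_\tau$ and $\zeta$ are $\mathcal F$-measurable. The family $(G_\tau)$ is independent of $\mathcal F$, because $\tau w\perp E_S$. Put $I_\tau=\{a_\tau+X_\tau>b\}$ and $q_\tau=\mathbb P(I_\tau\mid\mathcal F)$.

For fixed $z>0$, let $\mathcal C=\{\tau:a_\tau+X^*_\tau+Rz>b\}$. By symmetry of $G_\tau$, we have $\mathbb P(X^*_\tau>t)\le2F(t)$. Lemma 3 then shows that $\mathbb E|\mathcal C|$ is bounded, and that
$$\mathbb P(I_\tau\text{ occurs for some }\tau\notin\mathcal C)\le C\,\mathbb E[e^{CRG_0};G_0>z].$$
The right side tends to $0$ as $z\to\infty$.

Fix $\eta\in(0,1)$. If $\langle\tau w,\tau'w\rangle\le-\eta\|w\|^2$, then the same symmetry and (7), applied to $\tau w+\tau'w$, give
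$$\mathbb P(\tau,\tau'\in\mathcal C)\le n^{-2/(1-\eta)+o(1)}=o(n^{-2}).$$
So with probability tending to one, all correlations between the $G_\tau$, $\tau\in\mathcal C$, are at least $-\eta$.

We use the following case of the normal comparison inequality [10, Theorem 2.1]. If $M$ jointly Gaussian standard variables have correlations at least $-\eta$, then
$$\mathbb P(G_i\le z_i\ \forall i)\ge\prod_i\mathbb P(G_i\le z_i)-\eta M^2.$$
Apply it on $\mathcal C$, conditionally on $\mathcal F$. Let $N\to\infty$, then $\eta\to0$, then $z\to\infty$. Since $|\mathcal C|$ is tight and $\mathbb P(\zeta\in Q)$ is bounded below, we get for each fixed $R$
$$\mathbb P(\text{no }I_\tau\text{ occurs}\mid\zeta\in Q)\ge\mathbb E\Big[\prod_\tau(1-q_\tau)\,\Big|\,\zeta\in Q\Big]-o(1).$$

For any numbers $q_\tau\in[0,1]$,
$$\prod(1-q_\tau)\ge e^{-\sum q_\tau}-\sum q_\tau^2.\tag{9}$$
The conditional density of $X_\tau$ is at most $1/R$, so $q_\tau\le R^{-1/2}+\mathbb P(a_\tau+X_\tau>b+\sqrt R\mid\mathcal F)$. Multiplying by $q_\tau$ and using Lemma 3 gives $\sum\mathbb Eq_\tau^2\le CR^{-1/2}$, with $C$ independent of $R$.

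By Lemma 4, the law of $\zeta$ given $I_\tau$ has the same Gaussian limit as $\zeta$, uniformly in $\tau$. Hence $\sum_\tau\mathbb P(I_\tau\mid\zeta\in Q)=\mathcal E(a)+o(1)$. Jensen's inequality gives $\mathbb E[e^{-\sum q_\tau}\mid\zeta\in Q]\ge e^{-\mathcal E(a)}-o(1)$. We conclude by letting $R\to\infty$.

*Proof of (ii).* For neighbours, $\langle\tau w',\tau'w'\rangle$ is the product of two entries of $w'$ with different indices, so it is at most $\|w\|^2/2$. For $c$ small and $t\ge b-c\ell$, (7) gives
$$\mathbb P(X'_\tau>t,\ X'_{\tau'}>t)\le e^{-2t^2/(3\|w\|^2)}\le n^{-5/4}.\tag{10}$$
Apply Lemma 2 with $t_\tau=b-a_\tau$ and $g\in E_S$. By (8) and Lemma 3, $\sum p_\tau=\mathcal E(a)+o(1)$. Lévy's continuity theorem gives (ii).

*Proof of (iii).* Each maximum exceeds $b+x$ with probability at most $Ce^{-x/2}$. For $X$ this is Lemma 3. For $X'$, use (8) when $x\le c\ell$ and (7) beyond.

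For $0\le x\le c\ell$, let $\mathcal N$ count the $\tau$ with $X'_\tau>b-x$. Then $\mathbb E\mathcal N\ge e^{x/2}/2$, and $\operatorname{Var}\mathcal N\le\mathbb E\mathcal N+o(1)$ by (10). Chebyshev's inequality gives $\mathbb P(\max X'_\tau\le b-x)\le Ce^{-x/2}$. Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E(b-c\ell-\max X'_\tau)_+\le Cn^{-c/4}\,\|b-X'_0\|_{L^2}\to0.\qquad\square$$

We now let $a$ be random. Let $\gamma$ be Euler's constant, and put
$$L_N(u)=\mathbb E\log\Big(\frac1n\sum_\tau e^{\langle\tau u,\theta+\sigma Z\rangle}\Big)-\frac12\|u\|^2.$$

**Lemma 6.** *Let $u\in E_S$ be bounded. If $w\perp E_S$, then*
$$\mathbb E\max_\tau\big(\langle\tau u,Y\rangle+X_\tau\big)-\tfrac12\|u\|^2\le b+\gamma+L_N(u)+o(1).$$
*With $X'$ in place of $X$, equality holds for any $S$.*

*Proof.* The variables $A_\tau=\langle\tau u,Y\rangle$ are affine functions of $\zeta$ with uniformly bounded coefficients. Let
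$$T=\max(A_\tau+X_\tau)-b-\log\mathcal E(A).$$
Cut a large cube of $\mathbb R^d$ into small boxes. On each box, $A$ is uniformly close to a deterministic array $a$, and we apply Lemma 5(i) to $a-\log\mathcal E(a)-x$. Refining the boxes and enlarging the cube gives $\liminf\mathbb P(T\le x)\ge\exp(-e^{-x})$. This is the Gumbel distribution function, whose mean is $\gamma$.

Since $|T-(\max X_\tau-b)|\le C(1+|\zeta|)$, Lemma 5(iii) yields $\limsup\mathbb ET\le\gamma$. For $X'$, parts (ii) and (iii) yield $\mathbb ET\to\gamma$.

Finally, $\log\mathcal E(A)$ is a uniformly Lipschitz function of $\zeta$, and $\zeta$ converges in law with bounded second moments. Its expectation is therefore $L_N(u)+\|u\|^2/2+o(1)$. □

### 2.3 Study of the Limit Functional

Let $\Pi_K$ denote the projection on the frequencies $|k|\le K$.

**Lemma 7.** *The functional $L$ is continuous and bounded above on $L^2$. If a real formal Fourier series $u$ satisfies $L(\Pi_Ku)\to\sup L$, then $u\in L^2$ and $u$ maximises $L$. Furthermore:*

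*(i) if $\sigma=1$, the maximisers are the translates of $f$;*

*(ii) if $\sigma<1$ and $f$ is not constant, no translate of $f$ is a maximiser;*

*(iii) if $\|f-\hat f(0)\|^2<1-\sigma^2$, the only maximiser is the constant $\hat f(0)$.*

*Proof.* The function $L(u)+\|u\|^2/2$ is convex, and Jensen's inequality gives
$$\hat u(0)\hat f(0)\le L(u)+\tfrac12\|u\|^2\le\log\int e^{\langle u(\cdot+x),f\rangle}dx+\tfrac12\sigma^2\|u\|^2.\tag{11}$$
It is thus locally bounded, hence continuous. If $\sigma<1$, (11) shows that $L$ is bounded above and tends to $-\infty$ as $\|u\|\to\infty$. The assertion on formal series follows in this case.

Suppose $\sigma=1$. Let $P_u^K$ be the law of $\Pi_K(u(\cdot+x)+W)$ for uniform $x$. Its density at $y$ with respect to $P_0^K$ is $e^{-\|\Pi_Ku\|^2/2}\int e^{\langle\Pi_Ku(\cdot+x),y\rangle}dx$, which is invariant under translations of $y$. Hence
$$L(\Pi_Kf)-L(\Pi_Ku)=\mathrm{KL}(P_f^K\,\|\,P_u^K)\ge0,$$
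and by continuity $\sup L=L(f)$.

This divergence is non-decreasing in $K$. If $L(\Pi_Ku)\to\sup L$, it therefore vanishes for every $K$. Gaussian convolution is injective, so $\Pi_Ku$ is a translate of $\Pi_Kf$. The sets of admissible translations are compact, non-empty and decreasing in $K$, so $u$ is a translate of $f$. This proves (i) and the assertion on formal series.

For (ii), let $A_x=\langle f(\cdot+x),f+\sigma W\rangle$ and $\phi(t)=\mathbb E\log\int e^{tA_x}dx$. Since $f$ is not constant, $A$ is non-constant with positive probability, and $\phi$ is strictly convex. Part (i), applied to the template $f/\sigma$, shows that $\phi(t/\sigma^2)-t^2\|f\|^2/(2\sigma^2)$ is maximal at $t=1$. Thus $\phi'(\sigma^{-2})=\|f\|^2$. As $\sigma^{-2}>1$, both one-sided derivatives of $\phi$ at $1$ are smaller than $\|f\|^2$. So $L(tf)=\phi(t)-t^2\|f\|^2/2$ exceeds $L(f)$ for $t$ slightly below $1$. Since $L$ is invariant under translations, (ii) follows.

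For (iii), put $\tilde u=u-\hat u(0)$ and $\tilde f=f-\hat f(0)$. Then $L(u)=\hat u(0)\hat f(0)-\hat u(0)^2/2+L(\tilde u)$. By (11) and Hoeffding's lemma, $L(\tilde u)\le(\|\tilde f\|^2+\sigma^2-1)\|\tilde u\|^2/2$, which is negative unless $\tilde u=0$. □

### 2.4 The Limit Points of the Fréchet Mean Maximise $L$

**A priori bounds.** If $u$ has spectrum in $\{\pm k\}$, then $H(u)\le(\|\theta\|+\sqrt2)\|u\|$. So (3) gives $\sup_k|\hat m(k)|\le C$.

Let $2\le K<N/2$. The score $\langle\tau\Pi_Km,\epsilon\rangle$ extends to real translations as a trigonometric polynomial of degree $K$. Each of its values is sub-Gaussian with proxy $\|\Pi_Km\|^2$. By Bernstein's inequality, its supremum norm is at most twice its largest modulus on a grid of $(CK)^D$ points. Hence $H(\Pi_Km)\le C\|\Pi_Km\|\sqrt{\log K}$, and (3) gives $\|\Pi_Km\|^2\le C\log K$. For $K\ge N/2$ the same bound follows from (4). Summing over dyadic shells and using (T), we get
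$$\sum_{|k|>K}|\hat m(k)||\hat\theta(k)|\le r_K:=C\sum_{i\ge0}(2^iK)^{-s}\sqrt{\log(2^{i+1}K)},\tag{12}$$
and $r_K\to0$ as $K\to\infty$.

**The comparison.** Fix $K$, and let $S$ be as in Section 2.2 and contain $\{|k|\le K\}$. Let $m_S$ be the projection of $m$ on $E_S$. It is bounded, so $w=m-m_S$ is saturated. By (12) and Lemma 6,
$$\Psi(m)\le b+\gamma-\tfrac12\|w\|^2+L_N(m_S)+r_K+o(1).$$

We identify a trigonometric polynomial with the image having the same Fourier coefficients. If $v_N\to v$ with bounded degree, then $L_N(v_N)\to L(v)$, by Riemann sums and dominated convergence. For a fixed trigonometric polynomial $v$, Lemma 6 and (5) give
$$\Psi(v+w')=b+\gamma-\tfrac12\|w\|^2+L(v)+o(1).$$
Now $\Psi(m)\ge\Psi(v+w')-o(1)$, and the unknown terms $b$ and $\|w\|$ cancel. Trigonometric polynomials are dense in $L^2$, so
$$\liminf_N L_N(m_S)\ge\sup L-r_K.\tag{13}$$

From any subsequence we can extract one along which every $\hat m(k)$ converges, say to $\hat u(k)$. With $S=\{|k|\le K\}$, (13) reads $L(\Pi_Ku)\ge\sup L-r_K$. By Lemma 7, $u$ belongs to $L^2$ and maximises $L$.

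**Uniformity in the frequency.** Since $\hat u(k)\to0$ at infinity, it remains to exclude that $|\hat m(k_N)|\ge c$ along a further subsequence with $|k_N|\to\infty$. Suppose this happens. Take $S=\{|k|\le K\}\cup\{\pm k_N\}$, whose cardinality we may assume constant. Write $m_S=\Pi_Km+h$, so that $c\le\|h\|\le C$ and $\max_\tau|\langle\tau h,\theta\rangle|=o(1)$. Then
$$L_N(m_S)-L_N(\Pi_Km)=\mathbb E\log\sum_\tau\pi_\tau e^{\sigma\langle\tau h,Z\rangle}-\tfrac12\|h\|^2+o(1).$$
The probability weights $\pi_\tau$ depend only on $\Pi_KZ$, so they are independent of the variables $\langle\tau h,Z\rangle$.

Let $\nu$ be a probability measure on the sphere of radius $r>0$ in $\mathbb R$ or $\mathbb R^2$. The function $z\mapsto\int e^{\sigma\langle x,z\rangle}\nu(dx)$ has a positive Laplacian, so it is not constant. By strict Jensen, the Gaussian mean of its logarithm is smaller than $\sigma^2r^2/2$. By compactness, the gap is at least some $c'>0$ for all such $\nu$ and all $r\in[c,C]$.

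Thus $\limsup L_N(m_S)\le\sup L-c'$, with $c'$ independent of $K$. This contradicts (13) for $K$ large. Restoring the scale $\kappa$, we have obtained:

**Theorem 1.** *Assume (T), (G) and $\kappa<\infty$. Then $\rho([m_N],[\theta_N])\sim\kappa\sqrt{2D\log N}$. Every subsequence has a further subsequence along which*
$$\sup_k|\hat m_N(k)-\hat u(k)|\to0$$
*for some maximiser $u$ of the functional (6).*

- *If $\kappa=\sigma$, then $u$ is a translate of $f$.*
- *If $\kappa>\sigma$ and $f$ is not constant, then $u$ is not a translate of $f$.*
- *If $\|f-\hat f(0)\|^2<\kappa^2-\sigma^2$, then $u$ is the constant $\hat f(0)$.*

*Remark 1.* One can also locate the diverging energy. For $\kappa=1$ we have $\mathbb E\max_\tau\langle\tau m,\epsilon\rangle\le\ell+\sum_j\Lambda(m_j)$. By (4), the non-negative terms $m_j^2/2-\Lambda(m_j)$ therefore have sum $o(\ell)$. Suppose that every maximising sequence in (1) converges to the same finite $t_*\ne0$. In the original scale, $m_N$ then consists of about $2\ell/(\kappa t_*)^2$ pixels of value $\kappa^2t_*$, up to an error $o(\sqrt\ell)$ in norm.

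## 3 Erasure of the template for heavier tails

Here $\kappa=\infty$, so $B/\sqrt\ell\to\infty$. Let $\bar\theta$ be the constant image with the same mean as $\theta$. Subtracting $\bar\theta$ from both $Y$ and $m$ does not change $J$, so we assume $\bar\theta=0$.

### 3.1 Separation of the Large and Small Pixels

Let $X=\langle v,\epsilon\rangle$ for any $v\ne0$. By tensorisation of the variance, (P) gives $\operatorname{Var}(X-t)_+\le C_P\|v\|^2\,\mathbb P(X>t)$. If $\mathbb P(X>t)\le1/2$, the Cauchy–Schwarz inequality shows that this variance is at least $\mathbb E(X-t)_+^2/2$. By Markov's inequality, increasing $t$ by $2\sqrt{C_P}\|v\|$ then at least halves the tail. Hence, for $x\ge0$,
$$\mathbb P(X>t+x\|v\|)\le2e^{-cx}\,\mathbb P(X>t)\qquad\text{whenever }\mathbb P(X>t)\le\tfrac12.\tag{14}$$
In particular $\mathbb P(|X|>x\|v\|)\le Ce^{-cx}$. So $B=O(\ell)$, and $\Lambda(t)\le Ct^2$ for $|t|\le c$.

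Now write $m=w+v$, where $w$ keeps the entries of modulus larger than $1$. There are $O(\ell^2)$ of them, so $w$ is sparse. We shall prove that $\|v\|\to0$.

Put $X_\tau=\langle\tau w,\epsilon\rangle$ and $V_\tau=\langle\tau v,Y\rangle$. We have $\|v\|_\infty\le1$ and $\sum_\tau\langle\tau v,\theta\rangle=0$. The bound on $\Lambda$ and Hoeffding's lemma give
$$\frac1n\sum_\tau\mathbb Ee^{\lambda V_\tau}\le e^{C_0\lambda^2\|v\|^2}\qquad(0\le\lambda\le c).\tag{15}$$
Thus $H(v)\le\ell/\lambda+C_0\lambda\|v\|^2$. Taking $\lambda$ a small constant and using (3), we get $\|v\|^2=O(\ell)$ and $H(v)=O(\ell)$. By (15) there is $C_1$ such that
$$\mathbb P(\max V_\tau>C_1\ell)\le n^{-3}.\tag{16}$$
By (4) and (5), we also have $\|w\|\sim B$ and $\mathbb E\max X_\tau\ge(1-o(1))B^2$.

Let $F(t)=\mathbb P(X_0>t)$, and define $t_0$ and $\beta$ by
$$nF(t_0)=\ell,\qquad\beta=t_0+\int_{t_0}^\infty\big(1-e^{-nF(t)}\big)dt.$$
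By (14), $\mathbb E\max X_\tau\le t_0+O(B\log\ell)$, so $t_0\ge(1-o(1))B^2$. Also by (14), $t_0=O(\ell^2)$, and the part of the integral beyond $\ell^3$ is $o(1)$.

### 3.2 A Lower Bound for the Spread Image

**Lemma 8.** *The spread version $w'$ of $w$ satisfies $H(w')\ge\beta-o(1)$.*

*Proof.* Define $x_0$ by $n\mathbb P(\epsilon_0>x_0)=\ell$. Then $\max_j\epsilon_j>x_0$ with probability at least $1-1/n$. Testing $H$ on a single pixel gives $x_0\le B+O(1)$. The same holds for $-\epsilon_0$, and (14) yields
$$\mathbb P(|\epsilon_0|>1.1B)\le C\ell n^{-1}e^{-cB}.$$

Let $X'_\tau=\langle\tau w',\epsilon\rangle$, and let $\tau,\tau'$ be neighbours sharing the pixel $j$. In one of the two scores, say $X'_{\tau'}$, the coefficient of $\epsilon_j$ has modulus at most $\|w\|/\sqrt2$. If $|\epsilon_j|\le1.1B$, this pixel contributes at most $0.8B^2$. To have $X'_{\tau'}>t_0$, the other pixels must then contribute more than $0.1B^2$. That event has probability at most $Ce^{-cB}$ and is independent of $X'_\tau$. Therefore
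$$\mathbb P(X'_\tau>t_0,\ X'_{\tau'}>t_0)\le C\ell n^{-1}e^{-cB}.$$

Lemma 2 with $g=0$ gives $\mathbb P(\max X'_\tau\le t)=e^{-nF(t)}+O(e^{-c\sqrt\ell})$, uniformly in $t\ge t_0$. In particular $\mathbb E(t_0-\max X'_\tau)_+=o(1)$, by the Cauchy–Schwarz inequality. Integrating over $[t_0,\ell^3]$ gives $\mathbb E\max X'_\tau\ge\beta-o(1)$, and (5) concludes. □

### 3.3 An Upper Bound for the Fréchet Mean

Put $\varsigma=\alpha\|w\|$, $\lambda_N=4\sqrt\ell/\varsigma$ and $\Delta=C_0\lambda_N\|v\|^2$. Note that $\lambda_N\to0$.

**Lemma 9.** $H(m)\le\beta+\Delta+o(1)$.

*Proof.* **Two tail estimates.** Let $\bar\Phi$ be the standard Gaussian tail. By (G), $F(t)=\mathbb E\,\bar\Phi((t-\langle w,\xi\rangle)/\varsigma)$.

If $z\le3\sqrt\ell$, the log-concavity of $\bar\Phi$ gives $\bar\Phi(z-x/\varsigma)\le\bar\Phi(z)e^{\lambda x}$ for all real $x$, where $\lambda=-(\log\bar\Phi)'(z)/\varsigma$ lies in $(0,\lambda_N]$. If $z>3\sqrt\ell$ and $x\le C_1\ell$, then $\bar\Phi(z-x/\varsigma)\le n^{-2}$.

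Taking $x=C_1\ell$ gives
$$p:=F(t_0-C_1\ell)\le n^{-1+o(1)}.\tag{17}$$
Taking $x=V_\tau-\Delta$, and averaging with (15) and (16), gives for every $t$
$$\frac1n\sum_\tau\mathbb EF(t-V_\tau)\le F(t-\Delta)+2n^{-2}.\tag{18}$$

**Decoupling.** Let $\tilde X_\tau=\langle w,\epsilon^\tau\rangle$, where the $\epsilon^\tau$ are independent copies of $\epsilon$. In $t_0\vee\max_\tau(X_\tau+V_\tau)$, we replace the $X_\tau$ by the $\tilde X_\tau$ one at a time, as in Lindeberg's method. At step $\tau$, let $M$ be the maximum of $t_0$ and of the other current terms. The expectation decreases by
$$\mathbb E(X_\tau+V_\tau-M)_+-\mathbb E(\tilde X_\tau+V_\tau-M)_+.\tag{19}$$

Let $P$ be the support of $\tau w$. Call $\tau'\ne\tau$ *close* if $\sum_{j\in P}|m(j+\tau')|>n^{-1/4}$. There are at most $n^{1/4}|P|\,\|m\|_1\le n^{3/4+o(1)}$ close translations. Define $M^\circ$ from $M$ by deleting the close terms and setting $\epsilon_j=0$ for $j\in P$. Since $\tau v$ vanishes on $P$, the pair $(V_\tau,M^\circ)$ is independent of $(X_\tau,\tilde X_\tau)$. So (19) vanishes if $M$ is replaced by $M^\circ$.

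To bound the effect of this replacement, we restrict to the event where all noise variables have modulus at most $\ell^2$ and $\max_{\tau'}V_{\tau'}\le C_1\ell$. By (16) and the Cauchy–Schwarz inequality, this costs $O(\ell n^{-3/2})$. On this event:

- the positive parts are at most $\ell^C$, and they vanish unless $X_\tau$, respectively $\tilde X_\tau$, exceeds $t_0-C_1\ell$;
- $M\ge M^\circ-\ell^2n^{-1/4}$;
- $M\le M^\circ+\ell^2n^{-1/4}$, unless the current $X_{\tau'}$ or $\tilde X_{\tau'}$ of some close $\tau'$ exceeds $t_0-C_1\ell$.

The last exception has probability at most $n^{3/4+o(1)}p$ and is independent of $\tilde X_\tau$. We use the second point in the first term of (19) and the third point in the second term. By (17), (19) is at most
$$2\ell^2n^{-1/4}p+n^{3/4+o(1)}p^2+O(\ell n^{-3/2})=o(1/n).$$
Summing over $\tau$ and using (5), we obtain $H(m)\le\mathbb E[t_0\vee\max(\tilde X_\tau+V_\tau)]+o(1)$.

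**Integration.** Given $\epsilon$, the terms $\tilde X_\tau+V_\tau$ are independent. For $t\ge t_0$, apply (9) with $q_\tau=F(t-V_\tau)$. By (16) and (17), $\mathbb E\sum q_\tau^2\le n^{-1+o(1)}$. Jensen's inequality and (18) then give
$$\mathbb P\big(\max(\tilde X_\tau+V_\tau)>t\big)\le1-e^{-nF(t-\Delta)}+n^{-1+o(1)}.$$
We integrate this over $[t_0,\ell^3]$. Beyond $\ell^3$, the union bound $Cne^{-ct/\ell}$ from (14) has integral $o(1)$. Hence
$$H(m)\le t_0+\int_{t_0-\Delta}^\infty\big(1-e^{-nF(t)}\big)dt+o(1)\le\beta+\Delta+o(1).\qquad\square$$

Since $\Psi(m)\ge\Psi(w')-o(1)$ and $\|w'\|=\|w\|$, Lemmas 8 and 9 give $\|v\|^2/2\le C_0\lambda_N\|v\|^2+o(1)$. Thus $\|v\|\to0$. Together with (4) and (5), this proves:

**Theorem 2.** *Assume (T), (G), (P) and $\kappa=\infty$. Then $\rho([m_N],[\theta_N])/\sqrt{\log N}\to\infty$. There are images $w_N$ supported on $O(\log^2N)$ pixels such that*
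$$\|m_N-\bar\theta_N-w_N\|\to0,$$
*where $\bar\theta_N$ is the constant image with the mean of $\theta_N$. In particular $\sup_{k\ne0}|\hat m_N(k)|\to0$.*

## 4 The criterion and a simple example

If $\kappa=\sigma$, Theorem 1 gives $\mathrm{fb}_N\to0$. Now let $\kappa>\sigma$ and let $f$ be non-constant. Suppose that for every $K$, the quantity (2) restricted to $|k|\le K$ has lower limit zero. A diagonal argument and the compactness of the translations give a subsequence along which the $\hat m_N(k)$ converge to the coefficients of a translate of $f$. This contradicts Theorem 1 or Theorem 2. We conclude:

**Theorem 3.** *Assume (T), (G) and (P), and let $f$ be non-constant. Then $\mathrm{fb}_N\to0$ if and only if the noise is strictly sub-Gaussian, that is,*
$$\mathbb Ee^{t\epsilon_0}\le e^{\sigma^2t^2/2}\qquad\text{for all }t\in\mathbb R.$$
*Otherwise the bias stays bounded away from zero on a fixed finite set of frequencies.*

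Expanding at $t=0$ shows that any skewness, or any positive excess kurtosis, prevents recovery.

As an example, take a Gaussian noise plus impulses: $\xi_j=\pm a$ with probability $p/2$ each, and $\xi_j=0$ otherwise. Then $\mathbb Ee^{t\xi_0}=1-p+p\cosh(at)$.

- If $p\ge1/3$, comparing power series with $(2k-1)!!\ge3^{k-1}$ gives $\kappa=\sigma$. The template is recovered for all $a$ and all $\alpha>0$.
- If $0<p<1/3$, the fourth cumulant $a^4p(1-3p)$ is positive. No non-constant template is recovered.
- Taking $t=2\log(2/p)/a$ in (1) gives $\kappa^2-\sigma^2\ge a^2/(2\log(2/p))-pa^2$. So any given template is erased by suitable impulses of arbitrarily small variance $pa^2$.

A centred Poisson component, however weak, gives $\kappa=\infty$ and erases every template satisfying (T).

*Remark 2.* The results extend to finite samples. Let $H_M$ be the empirical version of $H$ for $M$ observations. The map $v\mapsto\max_\tau\langle\tau v,Y\rangle$ is $\|Y\|$-Lipschitz, so symmetrisation and Dudley's bound give $\mathbb E\sup_{\|v\|\le1}|H_M-H|=O(n/\sqrt M)$. Since $B=O(\ell)$, an empirical Fréchet mean minimises $J$ up to $o(1)$ in probability once $M/(n\ell)^2\to\infty$. The convergences above then hold in probability, the one in Theorem 1 being towards the set of maximisers.

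## Discussion

Under (T), (G) and (P), the two questions left open in [2] have the following answers. For a sub-Gaussian noise, the bias in the quotient distance is equivalent to $\kappa\sqrt{2D\log N}$, and for the other noises it is of larger order. This divergence does not decide whether the Fréchet mean is usable. A low-pass filter recovers a non-constant template exactly when the noise is strictly sub-Gaussian. Gaussian noise lies on the boundary of that class, so an analysis of registration under Gaussian noise need not carry over to noises very close to it.

Our results concern global minimisers of the variance, up to $o(1)$, and not the local minima at which an iterative algorithm may stop. They give no rate of convergence. The large parameter is $\log n$, so we expect the limit to be approached slowly. We have not treated polynomial tails or templates whose energy grows with $N$.

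Assumption (G) is not used in (4), but the rest of the proof relies on it to smooth the tails of the scores. We do not know whether a density for the noise would suffice. It would also be interesting to know which quantity replaces $\kappa$ for rotations or diffeomorphisms, where the deformations no longer permute the pixels.
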